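# Two Tails – A Short Proof of the LapSum Theorems: Ranking, Sorting and Top-k Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result behind LapSum (Struski et al., 2025): its soft order operations converge to the hard ones, and for the Laplace distribution they can be computed, with derivatives, in $O(n\log n)$ time and $O(n)$ memory. Both parts come from cutting a sum of distribution functions into two tails whose difference is known. For top-k selection the tails are equal and one of them is small, which proves convergence with an explicit rate. For the Laplace distribution their product is also known, which gives the threshold by a single formula on all intervals.

## 1. Introduction

Ranks and top-k masks are locally constant functions of the scores, so gradient training needs smooth substitutes for them. Struski et al. (2025) obtain such substitutes by centering a cumulative distribution function (CDF) at each score, adding these functions, and inverting the sum.

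Their main result has two halves. The first is correctness: for every even positive density, soft top-k has mass $k$ and tends to hard top-k (their Theorem 3.3, with companions 3.2 and 3.6). The second is efficiency: for the Laplace density, the sum can be evaluated on sorted data in linear time (their Theorem 4.1), inverted in closed form, and differentiated cheaply. The first half is proved there by contradiction along a sequence of scales. The second uses three recurrences, three inversion formulae, and further recurrences for the derivatives.

Our aim is to read both halves off one identity, $R-L=k-j$. Here $L$ is the mass missing from the $j$ smallest scores and $R$ is the mass given to the others. In this paper we

- prove the top-k theorem by a direct estimate, which also gives a rate and allows ties away from the cut;
- obtain the inverse and the slope of the Laplace sum together from $(R+L)^2=(R-L)^2+4RL$, with no choice of root and no boundary cases;
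- obtain all derivatives from one differential and the same two cumulative sums.

The proofs use only elementary calculus, sorting and merging.

## 2. Related Work

**Shifting a sigmoid** until its outputs add up to $k$, and differentiating the shift implicitly, appears in Amos et al. (2019) and Ahle (2022). The operators studied here are those of Struski et al. (2025).

The **hard limit** is treated for the logistic CDF by Amos & Yarats (2020). For the Laplace CDF, Antczak et al. (2026) also show that the threshold tends to the midpoint of the gap, which is the threshold used by Zhu et al. (2025). Xie et al. (2020) give a gap-dependent bound for an optimal transport relaxation. Our estimate covers every even positive density. It uses the familiar fact behind Scheffé's lemma (1947): when two masses are equal, the excess of one over the other equals its deficit.

**Fast exponential sums** are classical (Yarvin & Rokhlin, 1999; Hofmeyr, 2018; Langrené & Warin, 2020), and Struski et al. (2026) develop them for trainable Laplace kernels. We take from this literature the factorization $e^{x-r}=e^xe^{-r}$ followed by cumulative summation.

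The closest **closed-form thresholds** are those of Su (2024), as presented by Zhou et al. (2026), and of Antczak et al. (2026). Both solve a quadratic equation on the interval containing the threshold. The formula of Zhou et al. has the same partial sums and square root as ours, but it divides by a sum that vanishes on one outer interval.

## 3. General soft-order theory based on two tails

### 3.1. The function $F$-Sum and its tails

Let $f$ be an even, strictly positive density. Its CDF $F$ is continuous and strictly increasing, and $F(-t)=1-F(t)$. For scores $r\in\mathbb R^n$ and a scale $\alpha\ne0$, put

$$S(x)=F\text{-Sum}_\alpha(r,x)=\sum_{i=1}^n F\Big(\frac{x-r_i}{\alpha}\Big).$$

This function is continuous and strictly monotone, with range $(0,n)$. Hence every real $k\in(0,n)$ has a unique *threshold* $b(k)$ with $S(b(k))=k$. Soft ranking, sorting and top-k selection are defined, for $1\le i,l\le n$, by

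$$\mathrm{Rank}_l=S(r_l)-\tfrac12,\qquad \mathrm{Sort}_l=b\big(l-\tfrac12\big),\qquad p_i(k)=F\Big(\frac{b(k)-r_i}{\alpha}\Big).$$

**Normalization.** The function $S$ does not depend on the order of the scores. Multiplying $r$ and $\alpha$ by the same $c\ne0$ preserves $\mathrm{Rank}$ and $p$, and multiplies $b$ by $c$. The choice $c=-1$ reduces negative scales to positive ones and reverses the order of the scores. In all proofs we therefore assume

$$\alpha>0,\qquad r_1\le\dots\le r_n .$$

For $0\le j\le n$ define the left and right *tails*

$$L_j(x)=\sum_{i\le j}F\Big(\frac{r_i-x}{\alpha}\Big),\qquad R_j(x)=\sum_{i>j}F\Big(\frac{x-r_i}{\alpha}\Big).$$

Applying $F(t)=1-F(-t)$ to the first $j$ terms of $S$ gives our identity.

**Observation 3.1.** *For all $x$ and $j$,*

$$R_j(x)-L_j(x)=S(x)-j. \tag{1}$$

### 3.2. Soft rankings and soft sorting

**Theorem 3.2.** *As $\alpha\to0^+$, the vector $\mathrm{Sort}$ tends to the increasing rearrangement of $r$. If the scores are distinct, then also $\mathrm{Rank}_l\to\#\{i:r_i<r_l\}$. As $\alpha\to0^-$, the same holds with the order reversed.*

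*Proof.* Let $x=b(l-\frac12)$. By (1) with $j=l-1$ and with $j=l$,

$$\tfrac12\le R_{l-1}(x)\le nF\Big(\frac{x-r_l}{\alpha}\Big),\qquad \tfrac12\le L_l(x)\le nF\Big(\frac{r_l-x}{\alpha}\Big).$$

Hence $|x-r_l|\le\alpha\,|F^{-1}(\frac1{2n})|\to0$. For the ranks we pass to the limit term by term in $\mathrm{Rank}_l=\sum_{i\ne l}F((r_l-r_i)/\alpha)$, as Struski et al. do. ∎

### 3.3. Soft top-k

For an integer $k\in(0,n)$, let $h\in\{0,1\}^n$ be the hard mask. It marks the $k$ smallest scores if $\alpha>0$ and the $k$ largest if $\alpha<0$, with ties broken arbitrarily. Let $\delta$ be the distance between the marked and the unmarked scores.

**Theorem 3.3.** *For every real $k\in(0,n)$, the vector $p(k)$ lies in $(0,1)^n$ and has sum $k$. If $k$ is an integer, then*

$$\|p(k)-h\|_1\le 2\max(k,n-k)\,F\Big(-\frac{\delta}{2|\alpha|}\Big). \tag{2}$$

*Thus $p(k)\to h$ as $\alpha\to0^\pm$ whenever $\delta>0$, and in particular for distinct scores.*

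*Proof.* The first claim follows from $0<F<1$ and the definition of $b=b(k)$. For integer $k$, identity (1) gives $L_k(b)=R_k(b)$, so

$$\|p-h\|_1=\sum_{i\le k}(1-p_i)+\sum_{i>k}p_i=L_k(b)+R_k(b)=2L_k(b)=2R_k(b).$$

If $b\ge\frac12(r_k+r_{k+1})$, each of the $k$ terms of $L_k(b)$ is at most $F(-\delta/(2\alpha))$. Otherwise the same bound holds for each of the $n-k$ terms of $R_k(b)$. ∎

Equality holds in (2) when $n=2k$ and the scores take two values, $k$ times each, since $b$ is then their midpoint.

### 3.4. Soft permutations

Let $\alpha>0$, and put $p(0)=(0,\dots,0)$ and $p(n)=(1,\dots,1)$, corresponding to the thresholds $-\infty$ and $+\infty$. The soft permutation matrix $P$ has rows $p(l)-p(l-1)$ for $l=1,\dots,n$. Its rows are indexed by ranks and its columns by items.

**Theorem 3.4.** *The matrix $P$ is doubly stochastic. For distinct scores it tends, as $\alpha\to0^+$, to the permutation matrix whose row $l$ marks the $l$-th smallest score.*

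*Proof.* The entries are nonnegative because $b$ is increasing. Row $l$ has sum $l-(l-1)=1$, and each column telescopes to $1$. For the limit, apply Theorem 3.3 to $p(1),\dots,p(n-1)$. ∎

## 4. Theory behind the Laplace case

From now on $f(t)=\frac12e^{-|t|}$. The property we need is

$$F(t)=f(t)=\tfrac12e^t\quad\text{for }t\le0. \tag{3}$$

As usual, comparisons, arithmetic operations, $\exp$, $\log$ and square roots have unit cost.

### 4.1. Where the product of the tails is constant

**Theorem 4.1.** *Let $\alpha\ne0$ and let $r\in\mathbb R^n$ be sorted, with ties allowed. In $O(n+m)$ time and memory one can compute*

1. *$S(x_1),\dots,S(x_m)$ for any sorted real $x_1,\dots,x_m$;*
2. *$b(k_1),\dots,b(k_m)$, in closed form, for any sorted $k_1,\dots,k_m\in(0,n)$.*

By the normalization with $c=1/\alpha$, which at worst reverses the lists $r$ and $x$, we may take $\alpha=1$. Put $r_0=-\infty$, $r_{n+1}=+\infty$, and

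$$A_j=\tfrac12\sum_{i=j+1}^ne^{-r_i},\qquad B_j=\tfrac12\sum_{i=1}^je^{r_i}\qquad(0\le j\le n).$$

The next proposition passes from $x$ to $S(x)$ and back.

**Proposition 4.2.** *Let $x$ be real with $r_j\le x\le r_{j+1}$, where $0\le j\le n$. Put $d=S(x)-j$ and $\sigma=\sqrt{d^2+4A_jB_j}$. Then*

$$d=A_je^x-B_je^{-x},\qquad S'(x)=\sigma,\qquad x=\log\frac{2B_j+\sigma+d}{2A_j+\sigma-d}. \tag{4}$$

*Proof.* In the tails $R=R_j(x)$ and $L=L_j(x)$, every argument of $F$ is nonpositive. So (3) and the evenness of $f$ give

$$R=A_je^x,\qquad L=B_je^{-x},\qquad S'(x)=R+L.$$

By (1), $R-L=d$. Since $RL=A_jB_j$, we get $R+L=\sigma$. The fraction in (4) is therefore $(B_j+R)/(A_j+L)=e^x$. Its denominator is positive because $A_j$ and $B_j$ are not both zero. ∎

*Proof of Theorem 4.1.* Two cumulative sums give all $A_j$ and $B_j$. Merging $(x_l)$ with $(r_j)$ finds an interval containing each $x_l$, and the first formula in (4) gives $S(x_l)$.

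In particular we can compute the sorted list $(S(r_j))$. Since $S$ is increasing, merging $(k_l)$ with this list finds an interval containing each $b(k_l)$. The last formula in (4), with $d=k_l-j$, then gives $b(k_l)$. ∎

**Calculation of a single threshold.** The theorem is proved, but (4) has a further consequence: the interval can be found without evaluating $S$.

**Observation 4.3.** *If $j\in\{0,\dots,n\}$ minimizes $D_j=(k-j)^2+4A_jB_j$, then $r_j\le b(k)\le r_{j+1}$.*

*Proof.* For $1\le i\le n$, the difference $D_i-D_{i-1}$ is affine in $k$ with slope $-2$. It vanishes at $k=S(r_i)$, where both terms equal $S'(r_i)^2$ by (4). Hence $D_i-D_{i-1}=2(S(r_i)-k)$. A minimizer therefore satisfies $S(r_j)\le k$ if $j>0$, and $k\le S(r_{j+1})$ if $j<n$. ∎

This gives the five-line algorithm of Appendix A.

**Parallelization and overflow.** The sequences $A_j$ and $B_j$ can be computed by parallel prefix sums, and the queries can then be located independently by binary search. In floating point one should accumulate $\log A_j$ and $\log B_j$ by log-sum-exp. The quantities to be recovered from these logarithms, namely $R$, $L$ and $A_jB_j=RL$, are at most $n^2$.

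To avoid cancellation in $\sigma-|d|$, use the larger tail $M=(\sigma+|d|)/2$, as in the usual stable quadratic formula. Then $x=\log M-\log A_j$ if $d\ge0$, and $x=\log B_j-\log M$ if $d<0$.

### 4.2. Derivatives at the same cost

**Theorem 4.4.** *The vectors $\mathrm{Rank}$, $\mathrm{Sort}$, $p(k)$ and $(b(k_1),\dots,b(k_m))$, where $m\le n$, are continuously differentiable in the scores, the budgets $k$ or $k_l$, and $\alpha\ne0$. For unsorted input, their values and the left and right products of their Jacobians with a vector take $O(n\log n)$ time and $O(n)$ memory.*

*Proof.* The values come from sorting and Theorem 4.1. Since $f$ is continuous and positive, the implicit function theorem gives continuous differentiability, also at ties.

Take first $\alpha=1$. For $x\in\mathbb R^m$ let $K=[f(x_l-r_i)]_{l,i}$. Let $A_j^v,B_j^v$ be the sums $A_j,B_j$ with the $i$-th term multiplied by $v_i$. By (3),

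$$(Kv)_l=A_j^ve^{x_l}+B_j^ve^{-x_l}\qquad\text{for }r_j\le x_l\le r_{j+1}.$$

So after sorting, $K$ can be applied in linear time and memory. The same holds for $K^T$, by exchanging $x$ and $r$. Differentiating the relations $k_l=S(x_l)$ gives

$$\mathrm dk=\operatorname{diag}(K\mathbf 1)\,\mathrm dx-K\,\mathrm dr. \tag{5}$$

For $x=r$, this is the differential of $\mathrm{Rank}$. Solved for $\mathrm dx$, it is the differential of the thresholds, and hence of $\mathrm{Sort}$. For top-k take $m=1$ and $x=b(k)$; then $\mathrm dp_i=K_{1i}(\mathrm dx-\mathrm dr_i)$. Each Jacobian block, and its transpose, is thus built from $K$, $K^T$ and diagonal matrices by a bounded number of sums and products.

For general $\alpha$, compose with $(r,\alpha)\mapsto r/\alpha$ and, for thresholds, with $(x,\alpha)\mapsto\alpha x$. The Jacobians of these maps have $O(n)$ nonzero entries, so the chain rule preserves the bounds. ∎

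Passing to $\log p$ adds one diagonal factor. Once $b(1),\dots,b(n-1)$ are known, each entry of the soft permutation matrix costs $O(1)$.

## 5. Example and comparison

**Example.** Let $\alpha=1$ and $r=(0,\log2,\log4)$. Then $A=(\frac78,\frac38,\frac18,0)$ and $B=(0,\frac12,\frac32,\frac72)$.

For $k=\frac{15}8$ we get $D=\frac1{64}(225,97,49,81)$, so $j=2$, $d=-\frac18$ and $\sigma=\frac78$. Formula (4) gives $e^b=3$ and $p=(\frac56,\frac23,\frac38)$, whose sum is $\frac{15}8$.

For $k=\frac12$ the minimizer is the outer index $j=0$. The same formula gives $e^b=\frac47$ and $p=(\frac27,\frac17,\frac1{14})$, whose sum is $\frac12$.

**Comparison of proofs.**

| Statement | Struski et al. (2025) | This paper |
|---|---|---|
| Top-k limit | Contradiction along a sequence of scales, no rate | Two equal tails, with rate (2) |
| Sorting and permutation limits | Left to the reader | Consequences of (1) and (2) |
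| Evaluation | Three recurrences, checked by induction | (1) and two cumulative sums |
| Inverse | Three formulae | One formula, which also yields the slope |
| Derivatives | One calculation per variable, further recurrences | (5) and the same sums with weights |

Part 1 of Theorem 4.1, taken alone, is the classical factorization credited in Section 2, and we do not claim to shorten that step. Implicit differentiation is also standard. What we simplify relative to the later literature is the limit theorem for an arbitrary even positive density and the inversion. Unlike the derivations of Zhou et al. (2026) and Antczak et al. (2026), Proposition 4.2 selects no root of a quadratic, and its one computation covers inner intervals, outer intervals and ties.

## 6. Conclusions

Correctness and efficiency of LapSum both follow from identity (1). Equality of the two tails gives the hard top-k limit with a rate. For the Laplace distribution, their product is constant between consecutive scores, and this determines the threshold, the slope and the interval in which the threshold lies.

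## Appendix A. Pseudocode for soft top-k

**Input:** $r\in\mathbb R^n$, $k\in(0,n)$, $\alpha\ne0$. Here $F$ is the Laplace CDF.

1. Sort $r/\alpha$ increasingly into $z$.
2. By cumulative sums, compute $A_j=\frac12\sum_{i>j}e^{-z_i}$ and $B_j=\frac12\sum_{i\le j}e^{z_i}$ for $j=0,\dots,n$.
3. Choose $j$ minimizing $(k-j)^2+4A_jB_j$, and let $\sigma$ be the square root of the minimum.
4. Set $x=\log\dfrac{2B_j+\sigma+(k-j)}{2A_j+\sigma-(k-j)}$.
5. Return $p_i=F(x-r_i/\alpha)$ for $i=1,\dots,n$.

Correctness in exact arithmetic follows from Proposition 4.2 and Observation 4.3. For floating point, use the logarithmic form at the end of Section 4.1.
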